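# Reshuffling Cross-Validation Folds Can Undo the Bias of Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization by $M$-fold cross-validation (CV) can keep one partition of the data or draw a new one for each configuration. Existing theory gives both protocols the same limiting loss surface, which suggests that the choice does not matter. We show that they select systematically different models. For linear smoothers and ridge-penalized likelihood estimators of effective dimension $p$, reshuffling moves the result of a random search over $J$ configurations toward less stable learners, on the scale $\sqrt{\log J/p}$. We determine this drift, the fluctuations around it, and the change in expected generalization error, with exact constants. For per-sample ridge penalties, the drift counteracts the known bias of CV and lowers the error by order $\sqrt{p\log J}/n$ on $n$ observations. Under another common scaling of the penalty, it can raise the error by the same order. When $\log J$ is of order $p$, reshuffled CV minimizes the training error plus a log-determinant penalty. For isotropic ridge, it is asymptotically optimal at an explicit budget and overfits beyond it.

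## 1 Introduction

Hyperparameter optimization (HPO) scores many hyperparameter configurations (HPCs) by resampling and returns the one with the best score. Following experiments by Lévesque (2018), Nagler et al. (2024) studied *reshuffling*, in which each HPC receives its own random splits. Their central limit theorem shows that reshuffling decorrelates the holdout loss surface. For $M$-fold CV, fixed and reshuffled folds have the same limit, so they expect reshuffling to make almost no difference.

That limit keeps the number of HPCs fixed and ignores fluctuations below $n^{-1/2}$. The differences between competitive HPCs are often smaller than this. Moreover, a search with reshuffled folds selects a partition along with an HPC, and some HPCs profit more from a favorable partition than others. We therefore ask: *what does cross-validation select when its folds are reshuffled?*

Our contributions are the following:

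1. We isolate the part of the CV loss that depends on the partition. Its extremes behave as if they were independent across HPCs, even for superpolynomial budgets on a single dataset (Section 2.2).
2. We derive the law of the selected HPC and the leading term of the difference in expected error between the two protocols. For per-sample ridge penalties, reshuffling is strictly better (Section 2.3).
3. We identify the criterion that is minimized at large budgets (Section 2.4). Examples show that reshuffling can remove the bias of CV entirely, and that it can also worsen the regret from $n^{-1}$ to at least $n^{-2/3}$ (Section 3).

The regret bound of Nagler et al. (2024) is an upper bound for a Gaussian limit surface, so it cannot by itself rank two protocols. We compare the errors themselves, for learners retrained on actual random partitions. Section 4 states limitations, and Appendix B covers further related work.

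## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Let $\mathcal D=\{Z_i\}_{i=1}^n$ be i.i.d. data and $g_\lambda$ a learner, with generalization error $\mu(\lambda)=\mathbb E[\ell(Z,g_\lambda(\mathcal D))]$. Random search draws $\lambda_1,\dots,\lambda_J$ independently and uniformly from a fixed compact convex set $\Lambda\subset\mathbb R^d$ with nonempty interior.

Fix $M\ge2$, let $M$ divide $n$, and put $r=M-1$. Each HPC receives a uniformly random partition $\pi_j:\{1,\dots,n\}\to\{1,\dots,M\}$ into equal folds, independent of the data and the HPCs. The $\pi_j$ are identical for *fixed* folds and independent for *reshuffled* folds. Let $\hat\mu_j(\lambda)$ be the CV loss of $\lambda$ on $\pi_j$. The search returns the $\lambda_j$ with the smallest $\hat\mu_j(\lambda_j)$, denoted $\hat\lambda_{\rm fix}$ or $\hat\lambda_{\rm re}$. Its regret is $\mu(\hat\lambda)-\min_\Lambda\mu$.

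Our learners are described by symmetric $N\times N$ matrices with eigenvalues in $[0,1]$. We write $S_\lambda$ for the matrix used inside CV and $\bar S_\lambda$ for the one used on all $n$ observations. The problem may change with $n$, and $p=p_n\to\infty$ is its effective dimension. Constants $c,C>0$ do not depend on $n$. All theorems cover two models.

**(i) Linear smoothers.** Here $Z_i=\theta+\xi_i$ with $\xi_i\sim\mathcal N(0,I_N)$, and $\ell(z,h)=\|z-h\|^2$. The learner multiplies the training mean by $S_\lambda$. The dimension $N$ is arbitrary, and $p\asymp n$ is allowed.

**(ii) Penalized likelihood.** Here $N=p$, and $\ell(z,h)$ is convex and $C^4$ in $h\in\mathbb R^p$. The learner minimizes the mean training loss plus $h^\top(S_\lambda^{-1}-I)h$. We assume:

- The risk has a minimizer $\theta$ with Hessian $2I$, and $\xi_i=-\nabla\ell(Z_i,\theta)/2$ has covariance $I$.
- $\|\xi_i\|$ and all partial derivatives of $\ell$ of orders two to four are bounded by $p^{C_0}$.
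- The eigenvalues of $S_\lambda$ and $\bar S_\lambda$ lie in $[c,1-c]$.
- $p\le n^\gamma$ for a sufficiently small $\gamma=\gamma(C_0)>0$.

An example is well-specified logistic regression with twice the log loss, in coordinates where the Fisher information is $I$ and the features are bounded by a power of $p$.

Define
$$F(\lambda)=n\|(I-S_\lambda)\theta\|^2+\tfrac Mr\operatorname{tr}S_\lambda^2,\qquad G(\lambda)=n\|(I-\bar S_\lambda)\theta\|^2+\operatorname{tr}\bar S_\lambda^2 .$$
These represent $n$ times the excess risk at the CV training size and at the full sample size. The factor $M/r$ is the bias of CV. We use three conditions.

**(A1)** $S$ and $\bar S$ are $C^4$ in $\lambda$, and $\operatorname{tr}S_\lambda^2\ge cp$. For $B\in\{S,\bar S\}$ and every partial derivative $\partial$ of order $0$ to $4$,
$$\|\partial B_\lambda\|_{\rm op}\le C,\qquad \|\partial B_\lambda\|_F^2\le Cp,\qquad n\|\partial (I-B_\lambda)\theta\|^2\le Cp .$$

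**(A2)** There is a point $\lambda_0$ at distance at least $c$ from the boundary of $\Lambda$ with $F(\lambda)-F(\lambda_0)\ge cp\|\lambda-\lambda_0\|^2$ on $\Lambda$.

**(A3)** $J\ge p^{d/2}$, $\log J=O(p)$, and $\log J=o(\sqrt n)$.

The lower bound on $J$ makes the search fine enough to locate the minimum of a fixed-fold CV curve to within its statistical error.

### 2.2 How Reshuffling the Folds Affects the Loss Surface

Put $f_j(\lambda)=n\hat\mu_j(\lambda)-\sum_i\ell(Z_i,\theta)$. This rescaling does not change the winner. Define
$$A_\lambda=\frac2rS_\lambda+\frac1{r^2}S_\lambda^2,\qquad \sigma^2(\lambda)=2r\operatorname{tr}A_\lambda^2 .$$

**Theorem 2.1.** *Assume (A1) and (A3). On a possibly enlarged probability space, there are standard Gaussian vectors $w_0,w_{jl}\in\mathbb R^N$, independent of the HPCs, with the following properties.*

*(a) For each $j$, the vectors $w_0,w_{j1},\dots,w_{jr}$ are independent, and $f_j=F+e+Q_j+R_j$, where*
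$$e(\lambda)=2\sqrt n\,\theta^\top(I-S_\lambda)^2w_0+w_0^\top(S_\lambda^2-2S_\lambda)w_0-\operatorname{tr}(S_\lambda^2-2S_\lambda),$$
$$Q_j(\lambda)=\sum_{l=1}^r\big(w_{jl}^\top A_\lambda w_{jl}-\operatorname{tr}A_\lambda\big),$$
*and $\max_j\|R_j\|_{C^3}\le1$ with probability $1-O(1/p)$.*

*(b) Uniformly in $\lambda$, $n\{\mu(\lambda)-\mathbb E\ell(Z,\theta)\}=G(\lambda)+o(1)$.*

*(c) Let $Y_j=(F+e+Q_j)(\lambda_j)$, and let $\Psi$ be the distribution function of $Y_1$ given $w_0$. With reshuffled folds, the points $J\Psi(Y_j)$ converge in distribution to a unit-rate Poisson process on $[0,\infty)$.*

The proof is in Appendix C.1. The noise $e$ is common to all partitions. The *split noise* $Q_j$ has variance $\sigma^2(\lambda)\asymp p$. It contributes order $\sqrt p/n$ to the CV loss, which the limit of Nagler et al. (2024) discards when $p=o(n)$.

The identity $\sigma^2=(8/r)\operatorname{tr}\{S^2(I+S/2r)^2\}$ shows that the variance of the split noise is nearly proportional to $\operatorname{tr}S^2$. This is the same term that CV overweights. The HPCs that CV penalizes too much are thus the ones that gain most from a lucky partition.

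### 2.3 How Reshuffling the Folds Affects HPO Performance

Write $H=\nabla^2F(\lambda_0)$ and $\sigma_0=\sigma(\lambda_0)$, and define
$$L=\log\big(Jp^{-d/4}\big),\qquad b=\sqrt{2L}\,H^{-1}\nabla\sigma(\lambda_0).$$
About $e^L$ HPCs are close enough to $\lambda_0$ to compete. By (A3), $\frac12\log J\le L\le\log J$. Our main result is the following.

**Theorem 2.2.** *Assume (A1)–(A3).*

*(a) With fixed folds, $\mathbb E\hat\lambda_{\rm fix}=\lambda_0+O(1/p)$ and $\mathbb E\|\hat\lambda_{\rm fix}-\lambda_0\|^2=O(1/p)$.*

*Suppose in addition that $\log J=o(p)$.*

*(b) There are random vectors $\zeta_n\to\mathcal N(0,I_d)$ in distribution such that*
$$\hat\lambda_{\rm re}=\lambda_0+b+\Big(\frac{\sigma_0}{\sqrt{2L}}\Big)^{1/2}H^{-1/2}\zeta_n+o_P\big(\sqrt{L/p}\big).$$

*(c) The expected generalization errors satisfy*
$$\mathbb E\mu(\hat\lambda_{\rm re})-\mathbb E\mu(\hat\lambda_{\rm fix})=\frac{\sqrt{2L}}{n}\,\nabla G(\lambda_0)^\top H^{-1}\nabla\sigma(\lambda_0)+o\Big(\frac{\sqrt{pL}}n\Big).$$
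*The same formula holds for the expected test errors of the models $g_{\hat\lambda}(\mathcal D)$, refitted on the data used for tuning.*

Reshuffling has two effects:

- It adds a **drift** $b$ toward larger split noise, on the scale $\sqrt{L/p}$. The drift grows with the budget.
- It adds **scatter** of order $(pL)^{-1/4}$. The scatter shrinks with the budget, and the two scales meet at $L\asymp p^{1/3}$.

For polynomial budgets, the scatter is much larger than the drift. Part (c) shows that it averages out precisely enough for the drift to decide the comparison. For ridge penalties, the sign is always the same.

**Corollary 2.3.** *Assume (A1)–(A3) and $\log J=o(p)$. Let $\bar S_\lambda=S_\lambda=(I+\Omega_\lambda)^{-1}$, where $\Omega_\lambda$ is block diagonal with blocks $e^{\lambda^{(1)}}\Omega_1,\dots,e^{\lambda^{(d)}}\Omega_d$, the $\lambda^{(k)}$ are the coordinates of $\lambda$, and $\Omega_k\succeq0$. Then, for some $c>0$ and all large $n$,*
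$$\mathbb E\mu(\hat\lambda_{\rm re})\le\mathbb E\mu(\hat\lambda_{\rm fix})-c\,\frac{\sqrt{p\log J}}{n}.$$

Both protocols use $MJ$ model fits. For $p\asymp n$ in model (i), the gain is of order $\sqrt{\log J/n}$.

### 2.4 How Large Budgets Change the Selection Criterion

When $\log J\asymp p$, the drift is no longer small. For $x>0$, define
$$\operatorname{pen}(\lambda,x)=\sup_{\beta>0}\frac1\beta\Big\{\frac r2\log\det(I+2\beta A_\lambda)-x\Big\},$$
$$F_J(\lambda)=n\|(I-S_\lambda)\theta\|^2+\operatorname{tr}(S_\lambda^2-2S_\lambda)+\operatorname{pen}(\lambda,\log J).$$

**Theorem 2.4.** *Assume (A1), (A3), and $\log J\ge cp$. Then $F_J(\hat\lambda_{\rm re})\le\inf_\Lambda F_J+o_P(p)$.*

In model (i), the first two terms of $F_J$ are $n$ times the expected training error of $S_\lambda$ on the full sample, up to an additive constant. As $x\downarrow0$, the penalty tends to $r\operatorname{tr}A_\lambda$, which recovers $F$. As $x\to\infty$, it decreases to zero. A growing budget therefore moves the criterion from CV toward the training error.

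## 3 Worked Examples

### 3.1 Design

A ridge penalty can be added to the mean of the training losses or to their sum. We call these conventions *per-sample* and *total*. They can be parametrized to give identical CV scores, and then differ only in the final fit:
$$\bar S_\lambda=S_\lambda\quad\text{(per-sample)},\qquad \bar S_\lambda=S_{\lambda-\log(M/r)}\quad\text{(total)}.$$
We consider two problems with $d=1$. In both, $\Lambda$ is an interval whose interior contains the minimizers and limits mentioned below.

- **Isotropic ridge**, in either model: $N=p$, $S_\lambda=sI$ with $s=1/(1+e^\lambda)$, and $n\|\theta\|^2=\nu p$ for a constant $\nu>0$.
- **Spline smoothing**, in model (i): $N=n$, $p=n^{1/5}$, and $S_\lambda=\operatorname{diag}\{1/(1+e^\lambda k^2/p^2)\}_{k\le n}$. The $\theta_k$ come from a fixed sequence with $0<\sum_kk^4\theta_k^2<\infty$.

### 3.2 Results

**Proposition 3.1.** *Assume (A3).*

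*(a) For spline smoothing with $\log J=o(p)$, reshuffling changes the expected error by exact order $\sqrt{pL}/n$. It lowers the error under the per-sample penalty and raises it under the total penalty.*

*(b) For isotropic ridge with the total penalty and $\log J=o(p)$, fixed folds have expected regret $O(1/n)$. The regret with reshuffled folds has exact order*
$$\frac{L+\sqrt{p/L}}n\ \ge\ \frac{p^{1/3}}n\qquad\text{in probability.}$$

*(c) For isotropic ridge with the per-sample penalty, let $p^{-1}\log J\to\frac r2(x-1-\log x)$ with $x\in(0,1)$. The shrinkage factor selected with reshuffled folds satisfies*
$$\hat s\to\frac{1+\nu-x}{1+\nu+x/r}\qquad\text{in probability.}$$
*For $x=r(1+\nu)/(r+M\nu)$, we have $G(\hat\lambda_{\rm re})/\min G\to1$, while $G(\hat\lambda_{\rm fix})/\min G\to1+\nu/(r\nu+M)^2$, both in probability.*

In (a), a software convention decides whether reshuffling helps. In (b), CV already targets the right penalty, so both drift and scatter are harmful. For $p=n$ in model (i), the regret rises from $n^{-1}$ to at least $n^{-2/3}$ at every budget covered.

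In (c), reshuffled CV is asymptotically optimal with a bounded number of folds and no explicit bias correction. For $M=5$ and $\nu=1$, this happens at $\log J\approx0.0133\,p$. Larger budgets overshoot, and the regularization disappears as $x\downarrow0$.

## 4 Discussion

Reshuffled CV favors learners whose scores vary most across partitions. Whether this helps depends on the direction in which CV was biased to begin with.

**Limitations.** The results are asymptotic and concern random search over smooth families. They do not cover trees, discontinuous losses, or adaptive optimizers, and model (ii) requires a slowly growing dimension. We report no experiments.

The possible gain is limited by the bias of CV, which costs about 1.2% of the excess risk in Proposition 3.1(c) for $M=5$ and $\nu=1$. The cost of the scatter is smaller than the gain only by a factor of order $L$, so it may offset the gain at moderate budgets. The optimal budget depends on the unknown signal. Reshuffling is therefore no substitute for an explicit bias correction.

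**Relation to Overfitting.** Reshuffling has been studied as a remedy for overtuning, the deterioration of test performance during a long search (Lévesque, 2018; Schneider et al., 2025). Proposition 3.1(b) shows that it can also cause overtuning. The regret grows like $\log J/n$ once $\log J\gg p^{1/3}$, while it remains $O(1/n)$ with fixed folds.

**Outlook.** The quantities $\sigma(\lambda)$ and $H$ can be estimated by repeating CV at a few HPCs. This would allow the drift formula to be tested on learners outside our two models.

## A Notation

| Symbol | Meaning |
|---|---|
| $n,\ p,\ d,\ J$ | Sample size, effective dimension, number of hyperparameters, budget |
| $M,\ r$ | Number of folds, and $M-1$ |
| $F,\ G$ | Scaled excess risk inside CV and on the full sample |
| $f_j,\ e,\ Q_j$ | Scaled CV curve, common noise, split noise |
| $F_0,\ H,\ \sigma_0$ | Values of $F$, $\nabla^2F$ and $\sigma$ at $\lambda_0$ |
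| $L,\ a$ | $\log(Jp^{-d/4})$ and $\sqrt{pL}$ |

The $C^3$ norm is the largest supremum over $\Lambda$ of an absolute partial derivative of order $0$ to $3$. Condition (A1) gives $\|F\|_{C^3}+\|G\|_{C^3}\le Cp$, $\sigma^2\asymp p$, and $\|\nabla\sigma\|\le C\sqrt p$. Condition (A2) gives $H\succeq 2cpI$.

## B Extended Related Work

Burman (1989) quantified and corrected the bias of $M$-fold CV. Arlot (2008) proved that it makes selection suboptimal for bounded $M$. Liu and Dobriban (2020) correct it for ridge regression by rescaling the selected penalty, which corresponds to our total convention.

The decomposition of CV into training error and a resampling penalty, which underlies (1) below, appears in Arlot (2008) and Arlot and Lerasle (2016). In the oracle inequality of the latter, terms of size $\sqrt{p\log J}/n$ are absorbed into unsigned remainders. We determine the sign and constant of this term under reshuffling. Variance formulas for CV (Arlot and Lerasle, 2016; O'Connell and Speiser, 2026) describe individual scores or their differences, rather than the winner among many partitions.

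It is well known that selection exploits noise and favors noisy candidates (Smith and Winkler, 2006; Cawley and Talbot, 2010; Zhang et al., 2026). Poisson behavior of the best partitions of one random dataset is familiar from number partitioning (Borgs et al., 2009). Lemma C.1 adapts the observation that records of random search are uniform on the improving region (Zabinsky and Smith, 1992). We know of no earlier result that separates reshuffled from fixed $M$-fold CV in generalization error.

## C Proofs of the Main Results

Two lemmas on Gaussian quadratic forms are deferred to Appendix D. We also use the following published results.

- **Hypercontractivity** (Nelson, 1973). Let $W,W'$ be jointly Gaussian, each standard, with cross-covariance of operator norm at most $\rho\le1$. Then $\mathbb E[\phi(W)\phi(W')]\le(\mathbb E\phi(W)^{1+\rho})^{2/(1+\rho)}$ for $\phi\ge0$.
- **Coupling** (Zaitsev, 1987, with Strassen's theorem). Let $X$ be a sum of independent centered vectors in $\mathbb R^k$ of norm at most $\tau$, and let $t>0$. There is a coupling with a centered Gaussian $X'$ of the same covariance such that $\Pr(\|X-X'\|>t)\le Ck^{5/2}\exp\{-t/(Ck^{5/2}\tau)\}$.
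- **Log-concavity** (Prékopa, 1973). Marginals of log-concave functions are log-concave. In particular, a convex function of a Gaussian vector has a log-concave distribution function.

### C.1 Proof of Theorem 2.1

**Linear smoothers.** Let $\chi_0\equiv1,\chi_1,\dots,\chi_r$ be orthonormal functions under the uniform law on $\{1,\dots,M\}$. Set
$$\hat w_0=n^{-1/2}\sum_i\xi_i,\qquad \hat w_{jl}=n^{-1/2}\sum_i\chi_l(\pi_j(i))\,\xi_i .$$
For an index set $T$, let $u_T=\sqrt n\,|T|^{-1}\sum_{i\in T}\xi_i$. In the coordinates $v=\sqrt n(h-\theta)$, the model fitted on $T$ is
$$v_T^\circ=S_\lambda u_T-\sqrt n(I-S_\lambda)\theta .$$
The mean loss of $v$ on a set $T'$ exceeds that of $\theta$ by $(\|v\|^2-2u_{T'}^\top v)/n$.

Fold $m$ has $u=\hat w_0+\Delta_m$, where $\Delta_m=\sum_{l\ge1}\chi_l(m)\hat w_{jl}$. Its complement has $u=\hat w_0-\Delta_m/r$. Averaging over $m$ and using orthonormality gives
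$$f_j(\lambda)=\|(I-S_\lambda)(\sqrt n\theta+\hat w_0)\|^2-\|\hat w_0\|^2+\sum_{l=1}^r\hat w_{jl}^\top A_\lambda\hat w_{jl}.\tag{1}$$
In model (i), the vectors $\hat w_0,\hat w_{j1},\dots,\hat w_{jr}$ are independent and standard Gaussian. Taking $w=\hat w$ proves (a) with $R_j=0$. Part (b) is the exact bias–variance decomposition.

**Penalized likelihood: expansion.** Let $\Pi$ denote a power of $p\log n$ whose exponent depends only on $C_0$ and may change between occurrences. For small $\gamma$, every term $\Pi/\sqrt n$ below tends to zero. Each concentration bound is applied with failure probability $e^{-p\log n}$. Since $\log J=O(p)$, they hold for all partitions simultaneously outside an event of probability $O(n^{-2})$.

Let $T$ be a fold, the complement of a fold, or the full sample. Define $\varphi_T$ by
$$\frac n{|T|}\sum_{i\in T}\{\ell(Z_i,\theta+v/\sqrt n)-\ell(Z_i,\theta)\}=\|v\|^2-2u_T^\top v+\varphi_T(v).$$
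Entrywise Hoeffding bounds give $\|u_T\|\le\Pi$ and put the empirical Hessian at $\theta$ within $\Pi/\sqrt n$ of $2I$. By Taylor's formula, $\varphi_T$ and its first four derivatives are bounded by $\Pi/\sqrt n$ on any ball $\|v\|\le\Pi$.

The fitted model is the unique solution of
$$v=v_T^\circ-\tfrac12S_\lambda\nabla\varphi_T(v).$$
The right side is a contraction of the unit ball around $v_T^\circ$, so the solution lies there. Differentiating three times in $\lambda$ gives $\|v-v_T^\circ\|_{C^3}\le\Pi/\sqrt n$. Hence (1) holds up to an error $\Pi/\sqrt n$ in $C^3$.

On the full sample, the same expansion holds with $\bar S_\lambda$. Thus $n$ times the excess risk equals $\|v_T^\circ\|^2+O(\Pi/\sqrt n)$, and $\mathbb E\|v_T^\circ\|^2=G(\lambda)$. On the exceptional event, strong convexity of the penalized objective bounds the scaled excess risk by $\Pi n$, and $\|v_T^\circ\|^2\le\Pi n$ as well. This proves (b).

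**Penalized likelihood: coupling.** Generate $\pi_j$ by randomly grouping the indices into $n/M$ groups of size $M$ and then labeling each group by an independent uniform permutation. Given the data and the grouping, $\hat W_j=(\hat w_{jl})_{l\le r}$ is a sum of independent centered vectors of norm at most $\Pi/\sqrt n$. Its covariance is $I_r\otimes\hat\Sigma_j$, where
$$\hat\Sigma_j=\frac1n\sum_i\xi_i\xi_i^\top-\frac1{nr}\sum_{i\ne i'\text{ in one group}}\xi_i\xi_{i'}^\top .$$
Hoeffding's inequality over the groups gives $\|\hat\Sigma_j-I\|_{\rm op}\le\Pi/\sqrt n$.

Apply the coupling theorem conditionally, and independently for each partition drawn. This yields standard Gaussian vectors $W_j=(w_{jl})_{l\le r}$, independent of the data, with $\|\hat W_j-W_j\|\le\Pi/\sqrt n$ outside the exceptional event. Under reshuffling they are mutually independent. Couple $\hat w_0$ to a standard Gaussian $w_0$ with the same accuracy, using separate auxiliary randomness. Substitution in (1) proves (a).

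**The Poisson limit.** Fix $t>0$, and let $q=t/J$ and $\hat q=\Pr(\Psi(Y_1)\le q\mid\mathcal D,w_0)$. Since $\Psi$ is continuous, $\mathbb E\hat q=q$. In model (ii), $\hat q=q$.

In model (i), condition on $\pi_1,\pi_2,w_0$. The vectors $W_1,W_2$ are jointly Gaussian, each standard, with cross-covariance $\Gamma\otimes I_N$, where
$$\Gamma_{ll'}=\frac1n\sum_i\chi_l(\pi_1(i))\chi_{l'}(\pi_2(i)).$$
Each entry is a fixed linear combination of centered overlap fractions of two folds. Hoeffding's hypergeometric bound therefore gives $\Pr(\rho>x)\le Ce^{-cnx^2}$ for $\rho=\|\Gamma\|_{\rm op}$.

Apply hypercontractivity to $\phi(w)=\Pr(\Psi(Y_1)\le q\mid w_0,W_1=w)$, which lies in $[0,1]$ and has mean $q$. As $\log J=o(\sqrt n)$,
$$\mathbb E\hat q^2=\mathbb E[\phi(W_1)\phi(W_2)]\le\mathbb E q^{2/(1+\rho)}\le q^2\,\mathbb Eq^{-2\rho}=q^2(1+o(1)).$$
Thus $J\hat q\to t$ in probability. Given $(\mathcal D,w_0)$, the $Y_j$ are i.i.d. The counts of $J\Psi(Y_j)$ in disjoint bounded intervals are then multinomial and converge to independent Poisson variables. ∎

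### C.2 Proof of Theorem 2.2

**Conditioning on the runner-up.** Let $\hat\jmath$ be the winning index, with ties broken by index. Put $f=f_{\hat\jmath}$, $y_1=f(\hat\lambda)$, $y_2=\min_{j\ne\hat\jmath}f_j(\lambda_j)$, and $\delta=\|f-F\|_{C^3}/p$. Let $\mathcal F$ be generated by $\hat\jmath$, the losing HPCs, and all variables other than the HPCs.

**Lemma C.1.** *There is a constant $\eta>0$ such that, under either protocol, the following holds on the event $\{\delta\le\eta,\ y_2\le F_0+\eta p\}$. The curve $f$ has a unique minimizer $\tilde\lambda$, and*
$$\tilde\lambda=\lambda_0-H^{-1}\nabla f(\lambda_0)+O(\delta^2),\qquad \tilde H:=\nabla^2f(\tilde\lambda)=H+O(p\delta).$$
*With $D=y_2-f(\tilde\lambda)$,*
$$\|\hat\lambda-\tilde\lambda\|^2\le CD/p,\qquad \mathbb E[\hat\lambda\mid\mathcal F]=\tilde\lambda+O(D/p).$$
*Given $\mathcal F$, the law of $U=\tilde H^{1/2}(\hat\lambda-\tilde\lambda)/\sqrt{2D}$ is within $C\sqrt{D/p}$ of the uniform law on the unit ball in total variation.*

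*Proof.* Given everything except $\lambda_j$, index $j$ wins exactly when $f_j(\lambda_j)$ is below the best other score, apart from ties. Hence, given $\mathcal F$, the winner is uniform on a set between $\{f<y_2\}$ and $\{f\le y_2\}$.

By (A2), this set lies within $C\sqrt\eta$ of $\lambda_0$. For small $\eta$, that ball is inside $\Lambda$ and $\nabla^2f\succeq cpI$ on it. Expanding $\nabla f(\tilde\lambda)=0$ gives the first display. Almost surely $D>0$.

Strong convexity bounds the radius of the sublevel set by $C\sqrt{D/p}$. The third derivatives of $f$ are $O(p)$. The set therefore lies between two dilations, by factors $1\pm C\sqrt{D/p}$, of the ellipsoid $(\lambda-\tilde\lambda)^\top\tilde H(\lambda-\tilde\lambda)\le2D$. This gives the total variation bound. Multiplying it by the radius bounds the error in the mean. ∎

**Fixed folds.** Here $f=f_1$. By Lemma D.1, $\mathbb E\|e+Q_1\|_{C^3}^2\le Cp$. Any fixed ball around $\lambda_0$ contains two HPCs except with probability $Ce^{-cJ}$. The event of Lemma C.1, together with $\|R_1\|_{C^3}\le1$, thus has probability $1-O(1/p)$.

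On this event $D\le Cp\Delta^2$, where $\Delta$ is the distance from $\tilde\lambda$ to the second nearest HPC. The minimizer of $f_1$ is independent of the HPCs, so $\mathbb E\Delta^2\le CJ^{-2/d}\le C/p$. The vector $H^{-1}\nabla(e+Q_1)(\lambda_0)$ has mean zero and second moment $O(1/p)$. By Cauchy–Schwarz, restricting it to the event changes its mean by $O(1/p)$. Lemma C.1 and boundedness of $\Lambda$ now give (a).

**Localization.** From now on, the folds are reshuffled and $L=o(p)$. Recall that $a=\sqrt{pL}$. Lemma D.1 with moment order $\log(Jp)\le CL$, Markov's inequality, and a union bound give
$$\|e\|_{C^3}+\max_j\|Q_j\|_{C^3}\le Ca\tag{2}$$
with probability $1-O(1/p)$. The expected number of HPCs within $(L/p)^{1/4}$ of $\lambda_0$ is at least $cp^{d/4}$, so there are two with probability $1-O(1/p)$.

Let $\mathcal E\in\mathcal F$ be the event that (2) holds, $\max_j\|R_j\|_{C^3}\le1$, and $y_2\le F_0+Ca$. Then $\Pr(\mathcal E^c)=O(1/p)$. On $\mathcal E$, Lemma C.1 applies, and
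$$\delta\le C\sqrt{L/p},\qquad D\le Ca,\qquad\|\hat\lambda-\lambda_0\|\le C(L/p)^{1/4}.\tag{3}$$

**The two best scores.** With $\beta=\sqrt{2L}/\sigma_0$, we claim that
$$y_1=F_0-\sigma_0\sqrt{2L}+o_P(a),\qquad\beta(y_2-y_1)\to\operatorname{Exp}(1)\text{ in distribution}.\tag{4}$$
With probability tending to one, $\sup|e|\le\sqrt p\,L^{1/4}=o(a)$. Fix any sequence of values of $w_0$ with this property. Write $\lambda=\lambda_0+(L/p)^{1/4}u$, and let $\Psi_\lambda(y)=\Pr(Q_1(\lambda)\le y-F(\lambda)-e(\lambda))$. Then
$$J\Psi(y)=\operatorname{vol}(\Lambda)^{-1}e^LL^{d/4}\int\Psi_\lambda(y)\,du.$$
Let $y=F_0-x\sigma_0\sqrt{2L}$ with $x\in[1/2,2]$, and put $k(u)=(F(\lambda)-F_0)/(\sigma_0\sqrt{2L})\asymp\|u\|^2$. Uniformly for bounded $u$, we have $\sigma(\lambda)/\sigma_0\to1$, so Lemma D.1 gives
$$\log\Psi_\lambda(y)=-L\{(x+k(u))^2+o(1)\}.$$
The lemma also gives $\Psi_\lambda(y)\le e^{-cL\|u\|^4}$ for all $u$. Consequently,
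$$\log\{J\Psi(y)\}=L(1-x^2+o(1)),$$
and for each $\varepsilon>0$ the region $\|u\|\le\varepsilon$ carries a fraction $1-o(1)$ of the integral. In particular, a solution of $J\Psi(y_*)=1$ satisfies $y_*=F_0-\sigma_0\sqrt{2L}+o(a)$.

By log-concavity, $\psi(z)=-\log\Pr(Q_1(\lambda)\le-z\sigma(\lambda))$ is convex. For $z\asymp\sqrt L$, it equals $(1+o(1))z^2/2$, uniformly in $\lambda$. Comparing with chords of length $\varepsilon' z$ on either side and letting $\varepsilon'\downarrow0$ shows that its one-sided derivatives are $(1+o(1))z$.

For $\|u\|\le\varepsilon$, the level $y_*$ corresponds to $z=\sqrt{2L}(1+O(\varepsilon^2)+o(1))$. Raising the level by $t/\beta$ lowers $z$ by $t(1+o(1))/\sqrt{2L}$. So for fixed $t\in\mathbb R$,
$$\log\Psi_\lambda(y_*+t/\beta)-\log\Psi_\lambda(y_*)=t\,(1+O(\varepsilon^2)+o(1)).$$
Integrating over $u$ and letting $\varepsilon\downarrow0$ yields $J\Psi(y_*+t/\beta)\to e^t$.

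By Theorem 2.1(c), the two smallest values of $\beta(Y_j-y_*)$ converge to $\log E_1$ and $\log(E_1+E_2)$, for independent standard exponentials $E_1,E_2$. Their difference is standard exponential. The remainders $R_j$ are negligible because $\beta\to0$. This proves (4).

**The winning partition.** By (2) and (3), $|Q_{\hat\jmath}(\hat\lambda)-Q_{\hat\jmath}(\lambda_0)|=o(a)$ on $\mathcal E$. Since $F\ge F_0$ and $\sup|e|=o_P(a)$, (4) implies
$$Q_{\hat\jmath}(\lambda_0)\le-\sigma_0\sqrt{2L}+o_P(a).\tag{5}$$
Define
$$T_j=\nabla Q_j(\lambda_0)-Q_j(\lambda_0)\nabla\sigma(\lambda_0)/\sigma_0.$$
As $\operatorname{Cov}(\nabla Q_j,Q_j)=\sigma\nabla\sigma$, the vector $T_j$ is uncorrelated with $Q_j(\lambda_0)$. For fixed $t\in\mathbb R^d$, the quadratic form $Q_j(\lambda_0)+t^\top T_j$ therefore has variance between $\sigma_0^2$ and $\sigma_0^2(1+C\|t\|^2)$.

The set of indices with $\|\lambda_j-\lambda_0\|\le C(L/p)^{1/4}$ is independent of these forms and has expected size $e^{L(1+o(1))}$. It contains $\hat\jmath$ on $\mathcal E$. A union bound over this set and Lemma D.1 give
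$$Q_{\hat\jmath}(\lambda_0)+t^\top T_{\hat\jmath}\ge-\sigma_0\sqrt{2L}\,(1+C\|t\|^2)-o_P(a).$$
Taking $t=0$ shows that (5) is an equality. Taking $t$ to be $\pm\varepsilon$ times a coordinate vector and letting $\varepsilon\downarrow0$ shows that $T_{\hat\jmath}=o_P(a)$. Hence $\nabla f(\lambda_0)=-\sqrt{2L}\,\nabla\sigma(\lambda_0)+o_P(a)$, and Lemma C.1 yields
$$\tilde\lambda=\lambda_0+b+o_P\big(\sqrt{L/p}\big).\tag{6}$$

**The scatter.** Set $D=1$ off $\mathcal E$. By Lemma C.1, with probability tending to one, $U$ equals a uniform point $U'$ of the unit ball that is independent of $D$. Taylor's formula gives $y_2-y_1=D(1-\|U'\|^2+o_P(1))$.

The variable $1-\|U'\|^2$ has the $\operatorname{Beta}(1,d/2)$ law. The characteristic function of its logarithm is
$$\frac{\Gamma(1+it)\,\Gamma(1+d/2)}{\Gamma(1+d/2+it)},$$
which never vanishes. By (4), the characteristic function of $\log\{\beta(y_2-y_1)\}$ tends to $\Gamma(1+it)$. Dividing and applying Lévy's continuity theorem gives $\beta D\to\operatorname{Gamma}(1+d/2)$ in distribution.

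The limit of $\sqrt{2\beta D}\,U'$ thus has density at $z$ proportional to
$$\int_{\|z\|^2/2}^\infty t^{d/2}e^{-t}\,(2t)^{-d/2}\,dt\ \propto\ e^{-\|z\|^2/2}.$$
So $\zeta_n=\sqrt\beta\,H^{1/2}(\hat\lambda-\tilde\lambda)\to\mathcal N(0,I_d)$. With (6), this proves (b).

**Taking expectations.** On $\mathcal E$, both $\sqrt{p/L}\,(\tilde\lambda-\lambda_0-b)$ and $D/a$ are bounded and tend to zero in probability. Lemma C.1 and $\Pr(\mathcal E^c)=O(1/p)$ therefore give
$$\mathbb E\hat\lambda_{\rm re}=\lambda_0+b+o\big(\sqrt{L/p}\big),\qquad\mathbb E\|\hat\lambda_{\rm re}-\lambda_0\|^2=o\big(\sqrt{L/p}\big).$$
Expanding $G$ at $\lambda_0$, and using (a) for fixed folds,
$$\mathbb EG(\hat\lambda_{\rm re})=G(\lambda_0)+\nabla G(\lambda_0)^\top b+o(a),\qquad \mathbb EG(\hat\lambda_{\rm fix})=G(\lambda_0)+O(1).$$
Theorem 2.1(b) now gives the formula in (c).

By Appendix C.1, the scaled excess test error of $g_\lambda(\mathcal D)$ is $\|\bar S_\lambda w_0-\sqrt n(I-\bar S_\lambda)\theta\|^2$, up to a remainder whose supremum has expectation $o(1)$. By Lemma D.1, its largest deviation from $G$ has expectation $O(\sqrt p)=o(a)$. This proves the last claim. ∎

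### C.3 Proof of Corollary 2.3

Write $V=\operatorname{tr}S^2$ and $\mathcal B=n\|(I-S)\theta\|^2$. Both are sums over blocks, so $H$ is diagonal. An eigenvalue $s$ in block $k$ satisfies $\partial_ks=-s(1-s)$. Hence
$$\partial_ks^2=-2s^2(1-s),\qquad\partial_k^2s^2=(3s-2)\,\partial_ks^2,$$
$$\partial_k(1-s)^2=2s(1-s)^2,\qquad\partial_k^2(1-s)^2=(3s-1)\,\partial_k(1-s)^2.$$
At $\lambda_0$, we have $\partial_k\mathcal B=(M/r)|\partial_kV|$. It follows that
$$\partial_kG=|\partial_kV|/r,\qquad 2cp\le H_{kk}\le4(M/r)|\partial_kV|.$$
From $\sigma^2=(8/r)\sum s^2(1+s/2r)^2$, we get $-\partial_k\sigma\ge4|\partial_kV|/(r\sigma_0)\ge c\sqrt p$. Therefore
$$\nabla G(\lambda_0)^\top b\le-\frac{\sqrt{2L}}{4M}\sum_k|\partial_k\sigma(\lambda_0)|\le-c\sqrt{pL}.$$
Theorem 2.2(c) completes the proof. ∎

### C.4 Proof of Theorem 2.4

Let $X_j=Q_j+r\operatorname{tr}A$, so that $F+Q_j=F_J+X_j-\operatorname{pen}(\cdot,\log J)$. Fix a small $\varepsilon>0$.

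**Lower bound on the winning score.** Condition on the HPCs and apply Lemma D.2(a) with $x=\log J$ and $t=\varepsilon p$. By a union bound, with probability tending to one, $f_j(\lambda_j)\ge F_J(\lambda_j)-2\varepsilon p$ for every $j$.

**Upper bound on the winning score.** Choose $\lambda'$ with $F_J(\lambda')\le\inf F_J+1$. Lemma D.2(b) and (c), with $x=\log J-\varepsilon p$, give for large $n$
$$\Pr\{(F+Q_1)(\lambda')\le F_J(\lambda')+C\varepsilon p\}\ge e^{\varepsilon p/2}/J.$$
By Lemma D.1, $F+Q_1$ is $Cp$-Lipschitz except with probability $1/J$. Independently, $\|\lambda_1-\lambda'\|\le\varepsilon$ with probability at least $c\varepsilon^d$. On the event $\sup|e|\le\varepsilon p$, whose probability tends to one, we obtain
$$J\Psi\big(F_J(\lambda')+C\varepsilon p\big)\ge c\varepsilon^d(e^{\varepsilon p/2}-1)\to\infty.$$
By Theorem 2.1(c), the winning score is at most $\inf F_J+C\varepsilon p$ with probability tending to one. Combining the two bounds and letting $\varepsilon\downarrow0$ proves the theorem. ∎

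## D Additional Results on Gaussian Quadratic Forms

Call $X=w^\top Bw-\operatorname{tr}B+v^\top w$ *regular* if $w$ is standard Gaussian, $B$ is symmetric, $\|B\|_{\rm op}\le C$, and $\|B\|_F^2+\|v\|^2\le Cp$. By (A1), $e$, $Q_j$, and their derivatives up to order four are regular. So are the centered test error at the end of Appendix C.2 and its derivatives.

**Lemma D.1.**

*(a) If $X(\lambda)$ and its derivatives up to order four are regular, then $(\mathbb E\|X\|_{C^3}^q)^{1/q}\le C(\sqrt{pq}+q)$ for $q\ge2$.*

*(b) If $X$ is regular, $\operatorname{Var}X\ge cp$, $z\to\infty$, and $z=o(\sqrt p)$, then*
$$\log\Pr\big(X\le-z\sqrt{\operatorname{Var}X}\big)=-(1+o(1))z^2/2.$$

*(c) For $t\ge0$, $\Pr(Q_j(\lambda)\le-t)\le\exp\{-t^2/2\sigma^2(\lambda)\}$.*

*Proof.* Diagonalizing $B$ gives $\log\mathbb Ee^{tX}=\frac12t^2\operatorname{Var}X\,(1+O(|t|))$ for $|t|\le c$. This implies the moment bound at each $\lambda$. The Sobolev embedding $W^{4,d+1}(\Lambda)\subset C^3(\Lambda)$ and Jensen's inequality extend it to the $C^3$ norm for $q\ge d+1$, and hence for $q\ge2$.

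The same expansion and the Gärtner–Ellis theorem give (b) along every sequence of regular forms, and therefore uniformly. Part (c) is the Chernoff bound, using $A_\lambda\succeq0$ and $\log(1+y)\ge y-y^2/2$. ∎

**Lemma D.2.** *Fix $\lambda$, suppress it from the notation, and let $X=Q_1+r\operatorname{tr}A$. For $x'\ge x>0$ and $t\ge0$:*

*(a) $\Pr(X\le\operatorname{pen}(x)-t)\le\exp(-x-t\sqrt{2x}/\sigma)$.*

*(b) $\Pr(X\le\operatorname{pen}(x)+2\sigma)\ge\frac34\exp(-x-2\sqrt{2x})$.*

*(c) $\operatorname{pen}(x)\le\operatorname{pen}(x')+(x'-x)\sigma/\sqrt{2x}$.*

*Proof.* Let $K(\beta)=-\log\mathbb Ee^{-\beta X}=\frac r2\log\det(I+2\beta A)$. The function $(K(\beta)-x)/\beta$ tends to $-\infty$ at zero and to $0$ from above at infinity, so it has a maximizer $\beta$. Let $y_k$ be the eigenvalues of $2\beta A$. The first-order condition gives $\operatorname{pen}(x)=K'(\beta)$ and
$$x=\frac r2\sum_k\Big\{\log(1+y_k)-\frac{y_k}{1+y_k}\Big\}.$$
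Each term in braces lies between $y_k^2/2(1+y_k)^2$ and $y_k^2/2$. With $\tau^2=-K''(\beta)$, this says $\beta^2\tau^2\le2x\le\beta^2\sigma^2$.

The Chernoff bound at $\beta$ proves (a). Inserting $\beta$ into the supremum defining $\operatorname{pen}(x')$ proves (c). Under the law with density $e^{-\beta X+K(\beta)}$, the variable $X$ has mean $\operatorname{pen}(x)$ and variance $\tau^2$. Chebyshev's inequality under that law gives
$$\Pr(|X-\operatorname{pen}(x)|\le2\tau)\ge\tfrac34e^{-x-2\beta\tau},$$
which implies (b). ∎

## E Derivations for the Worked Examples

We prove Proposition 3.1. In both problems, every derivative of an eigenvalue $s$ of order one to four is bounded by $Cs(1-s)$. With the formulas below, this gives (A1).

**(a)** Let $\Theta=\sum_kk^4\theta_k^2$. Dominated convergence and Riemann sums give
$$F/p\to\Theta e^{2\lambda}+\frac Mr\frac\pi4e^{-\lambda/2}.$$
Bounded third derivatives make the convergence hold in $C^2$. The limit is strongly convex, which gives (A2). Call its minimizer $\lambda_\infty$.

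The limit of $G/p$ is also strongly convex. Its minimizer is $\lambda_\infty-\frac25\log(M/r)$ under the per-sample penalty and $\lambda_\infty+\frac35\log(M/r)$ under the total penalty. So $G'(\lambda_0)$ has exact order $p$, and is positive in the first case and negative in the second. By Appendix C.3, $-b\asymp\sqrt{L/p}$ in both cases. Apply Theorem 2.2(c).

**(b)** Here $F/p=\nu(1-s)^2+(M/r)s^2$, so (A2) holds with $e^{\lambda_0}=M/(r\nu)$. Under the total penalty, $G$ has the same minimizer, and $G(\lambda)-G(\lambda_0)\asymp p(\lambda-\lambda_0)^2$. Theorem 2.2(a) gives the claim for fixed folds.

For reshuffled folds, $|b|\asymp\sqrt{L/p}$. By Theorem 2.2(b), the sequence
$$\frac{\hat\lambda_{\rm re}-\lambda_0}{\sqrt{L/p}+(pL)^{-1/4}}$$
is tight. Each subsequential limit is a nondegenerate Gaussian or a nonzero constant, so none has an atom at zero. Hence $p(\hat\lambda_{\rm re}-\lambda_0)^2$ has exact order $L+\sqrt{p/L}$ in probability. One of these two terms is at least $p^{1/3}$.

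**(c)** Write $A_\lambda=\alpha I$ with $\alpha=2s/r+s^2/r^2$, and set $x_n=1/(1+2\beta\alpha)$ at the maximizing $\beta$. The first-order condition in Lemma D.2 becomes
$$\log J=\tfrac{rp}2(x_n-1-\log x_n),\qquad\operatorname{pen}(\lambda,\log J)=rp\alpha x_n.$$
So $x_n\to x$, independently of $\lambda$, and uniformly
$$F_J/p\to\nu(1-s)^2+s^2-2s+x(2s+s^2/r).$$
This quadratic is minimized at $(1+\nu-x)/(1+\nu+x/r)$, and Theorem 2.4 gives the limit of $\hat s$. Finally,
$$G/p=\frac\nu{1+\nu}+(1+\nu)\Big(s-\frac\nu{1+\nu}\Big)^2.$$
The limit of $\hat s$ equals $\nu/(1+\nu)$ exactly when $x=r(1+\nu)/(r+M\nu)$. With fixed folds, Theorem 2.2(a) gives $\hat s\to\nu/(\nu+M/r)$. Substituting both limits into $G$ yields the stated ratios. ∎
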